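# Return Probabilities of Random Walks Do Not Determine Hyperfiniteness of Weighted Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The RetGK kernels represent a graph by the distribution of the return probability sequences of its nodes. We ask whether this distribution reveals if the graph is hyperfinite, that is, if deleting a few nodes breaks it into small pieces. For Cayley graphs it does, by Kesten's theorem. We show that for weighted graphs it does not. We construct two ergodic unimodular random graphs, with boundedly many neighbors per node and integer weights of finite mean, whose return probability sequences have exactly the same law. One is hyperfinite and the other is not. For every walk length $S$, we also construct two finite connected graphs with identical $S$-step return probability features, at most 64 neighbors per node, and integer weights at most 9. As $S$ grows, the first graphs form a hyperfinite family, while the second cannot be broken into bounded pieces by deleting one percent of their nodes. For unweighted simple graphs, we prove the corresponding statement for the node-averaged return probabilities only.

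## 1 Introduction

Return probabilities are a standard way to describe the role of a node in a graph. Zhang, Wang, Xiang, Huang and Nehorai [1] collected them into the return probability feature (RPF) and built graph kernels from the distribution of RPFs over the nodes. The same feature is used as a structural encoding in graph neural networks [2]. The informativeness theorem of [1] says that sufficiently long RPFs determine the eigenvalues of a weighted graph and, under further assumptions, the magnitudes of the eigenvector entries. It leaves open how much of the large-scale shape of a graph can be read from its RPF distribution.

A basic large-scale property of sparse graphs is hyperfiniteness. It separates trees, grids and planar graphs from expanders, and it underlies constant-time property testing [3, 4]. There are two reasons to expect return probabilities to detect it. (i) Hyperfiniteness is determined by the statistics of bounded neighborhoods [5], so the locality of the RPF is no obstacle. (ii) For Cayley graphs it is the same as amenability, which is equivalent to subexponential decay of return probabilities by Kesten's theorem [6]. The decay rate alone is not enough in inhomogeneous graphs, since rare long paths slow the decay. However, the full law of the sequence of return probabilities contains much more than a decay rate.

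In this work, we show that for weighted graphs no criterion based on this law exists. The construction is explicit. It rests on a local change that alters the RPFs inside one part of a graph and is invisible from every node outside that part. Infinitely many such changes telescope, and turn the RPF distribution of a non-hyperfinite graph into that of a hyperfinite one. As a consequence, RetGK on unattributed weighted graphs confuses the two kinds of graphs for every fixed walk length and every choice of embedding kernel.

**Related work.** Aldous and Lyons [7] developed amenability for unimodular random graphs. Abért, Glasner and Virág [8] and Huang and Rahman [9] deduced tree-like local geometry from spectral data. In the opposite direction, different rooted trees can have the same return times [10], and equal return probabilities do not determine the degree of a node [11]. The distinguishing power of closed walks and RPFs is compared with the Weisfeiler–Leman tests in [12, 13]. These negative results concern particular nodes or isomorphism of particular graphs. Replacing bounded gadgets by equivalent ones cannot change hyperfiniteness, so such examples do not decide our question. Kriege et al. [14] proposed judging kernels by whether they separate a property from graphs that are far from it, and our finite theorem is of this kind. We know of no earlier pair of a hyperfinite and a non-hyperfinite graph with the same law of return probabilities.

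Several ingredients come from earlier work. Our lifts generalize lamplighter and Diestel–Leader graphs [15]. Their return formula is a version of the lamplighter–percolation identity of Lehner, Neuhauser and Woess [16], which is also the basis of Theorem 3. We use the canopy tree [17], in a free-product arrangement suggested by Cartwright's examples [18]. Exchanging parts that look the same from outside goes back to Schwenk [19].

**Organization.** Section 2 gives the background. Section 3 states the main results. Section 4 introduces register lifts, and Section 5 presents the construction. All proofs are in the supplementary material.

## 2 Background

### 2.1 Graph concepts

Graphs are undirected and locally finite, with positive edge weights $w_{uv}$. The *valency* of a node is its number of neighbors, and its *degree* is $d(u)=\sum_v w_{uv}$. The random walk has transition matrix $P(u,v)=w_{uv}/d(u)$, and we write $p_s(v)=P^s(v,v)$. For a finite graph $G$, let $\mathrm{RPF}^S_G$ be the multiset of the vectors $(p_1(v),\dots,p_S(v))$ over all nodes $v$. In the absence of node attributes, every embedding and kernel of [1] depends on $G$ only through $\mathrm{RPF}^S_G$.

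A family of finite graphs is *hyperfinite* if for every $\varepsilon>0$ there is a $k$ such that each member can be split into components of at most $k$ nodes by deleting at most an $\varepsilon$ fraction of its nodes.

### 2.2 Unimodular random graphs

A random connected rooted graph $(G,o)$ is *unimodular* if it satisfies the mass transport principle
$$\mathbb E\sum_v f(G,o,v)=\mathbb E\sum_v f(G,v,o)$$
for every nonnegative measurable isomorphism-invariant $f$. It suffices to check this for $f$ supported on adjacent pairs [7, Proposition 2.2]. Finite graphs with a uniformly random root, and their local limits, are unimodular.

Such a graph is *ergodic* if every event that does not depend on the root has probability 0 or 1. It is *hyperfinite* if for every $\varepsilon>0$ there is a random node set $Z$, jointly unimodular with $(G,o)$, such that $\Pr(o\in Z)\le\varepsilon$ and all components of $G-Z$ are finite.

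## 3 Return probabilities and hyperfiniteness

### 3.1 The distribution of RPF

**Infinite graphs.** The first theorem concerns all walk lengths at once.

**Theorem 1.** *There are ergodic unimodular random weighted graphs $(G,o)$ and $(H,o')$, with valency at most 39, positive integer weights and finite expected degree, such that*

1. *the random sequences $(p_s(o))_{s\ge1}$ in $G$ and $(p_s(o'))_{s\ge1}$ in $H$ have the same law;*
2. *$G$ is hyperfinite and $H$ is not.*

The weights of $H$ are bounded, and those of $G$ are not. If ergodicity is dropped, the weights of both graphs can be taken in $\{1,2,3,6,9\}$, with valency at most 63 (Section 5.3).

**Finite graphs.** The bounded-weight version has an exact finite form.

**Theorem 2.** *For every $S\ge1$ there are finite connected graphs $G_S$ and $H_S$, with valency at most 64 and weights in $\{1,2,3,6,9\}$, such that*

1. *$\mathrm{RPF}^S_{G_S}=\mathrm{RPF}^S_{H_S}$;*
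2. *the family $\{G_S:S\ge1\}$ is hyperfinite;*
3. *deleting at most one percent of the nodes of $H_S$ always leaves a component with more than $S$ nodes.*

Thus $G_S$ and $H_S$ have the same $S$-step RetGK embedding, and every classifier built on it treats them alike. The weights may be read as edge multiplicities. The graphs are much larger than $S$, and the theorem says nothing about walk lengths comparable to the number of nodes.

### 3.2 The mean of RPF

The node average of $p_s$ is the $s$-th moment of the spectrum of $P$. For this weaker statistic, weights are unnecessary and all lengths can be matched in finite graphs.

**Theorem 3.** *There are finite unweighted simple graphs $G_n$ and $H_n$, $n\ge1$, not necessarily connected and of valency at most 9, whose transition matrices have the same spectrum. The family $\{G_n\}$ is hyperfinite, and a $1-o(1)$ fraction of the nodes of $G_n$ lie in planar components. Deleting fewer than $1/16$ of the nodes of $H_n$ always leaves a component with more than $n$ nodes.*

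### 3.3 When Kesten's criterion survives

Any example for Theorem 1 must be strongly inhomogeneous. The next statement adapts the standard argument from Kesten's condition to Reiter's condition.

**Proposition 1.** *Let $(G,o)$ be unimodular, with bounded valency and finite expected degree, and put $r_s=\mathbb E\,p_{2s}(o)$. If the random variables $r_s/p_{2s}(o)$, $s\ge1$, are tight, then $G$ is hyperfinite if and only if $r_s^{1/s}\to1$.*

## 4 Register lifts

A *register system* consists of the following data.

- A connected locally finite graph $X$, in which every edge $e$ has a conductance $c(e)>0$ and a color.
- For each color $\kappa$, a *size* function $t_\kappa:V_X\to\{1,2,\dots\}$. It must be constant on each *$\kappa$-region*, meaning each component of $X$ after the edges of color $\kappa$ are removed.
- A *mass* function $m>0$ with $m(x)t_\kappa(y)=m(y)t_\kappa(x)$ for each edge $xy$ of color $\kappa$.

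The *lift* has nodes $(x,\omega)$, where $\omega$ assigns to every color a register value $\omega_\kappa\in\{1,\dots,t_\kappa(x)\}$. If $xy$ has color $\kappa$ and $\omega,\omega'$ agree outside $\kappa$, then $(x,\omega)$ and $(y,\omega')$ are joined by an edge of weight
$$\frac{c(xy)}{m(x)t_\kappa(y)}.\tag{1}$$
For finite $X$, the lift is connected and the number of nodes over $x$ is proportional to $m(x)$. For infinite $X$, we use the component of the root.

Put $c(x)=\sum_y c(xy)$ and $Q(x,y)=c(xy)/c(x)$. For a walk $\gamma$ in $X$, let $Q(\gamma)$ be its probability under $Q$.

**Proposition 2.** *Every node over $x$ has return probabilities*
$$p_s(x)=\sum_{\gamma}Q(\gamma)\prod_{\kappa\text{ used by }\gamma}\frac1{t_\kappa(x)},\tag{2}$$
*where $\gamma$ ranges over the closed walks of length $s$ at $x$.*

Only the sizes at the starting node appear in (2). Changing a size on one region therefore has no effect on the RPFs outside that region.

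## 5 The construction

### 5.1 The skeleton

A *canopy* is the infinite tree whose nodes have heights $0,1,2,\dots$, in which each node has one parent and each node of positive height has four children. Nodes of height 0 are *ports*. An edge has *level* $j$ if it joins heights $j-1$ and $j$.

Start with one canopy, glue a new canopy to each of its ports along a port, and repeat indefinitely. This gives a tree $X$ in which each port lies in exactly two canopies. Its automorphisms act transitively on the pairs consisting of a node of a given height and a canopy containing that node.

The level-$j$ edges of a canopy $C$ receive the color $(C,j)$. This color has one *upper* region, formed by the nodes of $C$ of height at least $j$. It also has one *lower* region for each level-$j$ edge of $C$. We use the following sizes.

| Region | Small | Large |
|---|---|---|
| lower | 1 | 9 |
| upper | 3 | 27 |

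In all our systems, the number $\sigma(x)$ of registers that are small at $x$ is finite. Hence
$$m(x)=3^{\operatorname{height}(x)}\,9^{-\sigma(x)}\tag{3}$$
is a mass function.

A *branch* at a port $z$ consists of one of the two canopies at $z$, together with all canopies reached from $z$ through it. Each canopy of the branch has an *entry*, its port nearest to $z$, and a *spine*, the ray going up from the entry. The branch is *standard* if all its upper sizes are 3 and its lower sizes are 9 on spine edges and 1 on all other edges.

### 5.2 Two kinds of systems

**Canopy systems.** Choose one canopy as the *base*, and make the branches hanging from its ports standard. A base edge of level $j$ has conductance $3^j$. Any other edge has conductance $3^{-a}$, where $a\ge0$ is the distance from its nearer endpoint to the base. The (lower, upper) sizes at level $j$ of the base are as follows, for $k\ge1$.

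| System | $j<k$ | $j=k$ | $j>k$ |
|---|---|---|---|
| $M_k$ | $(1,3)$ | $(1,3)$ | $(9,27)$ |
| $M_k^+$ | $(1,3)$ | $(9,3)$ | $(9,27)$ |

The system $E$ has sizes $(9,3)$ at every level of the base.

**Core systems.** Start from a node of height 1. Repeatedly add the four children of each chosen node of height 1 and the two parents of each chosen port. The result is the *core*, a subdivided 4-regular tree. Its nodes of height 1 are *centers*. Each canopy meeting the core contains one center and is called a *core canopy*.

Core edges have conductance 3, and any other edge at distance $a\ge0$ from the core has conductance $2\cdot3^{-a}$. In a core canopy, all upper sizes are 3. The lower size is 9 on the four core edges and on the ray above the center, and 1 elsewhere. The branches hanging from its non-core ports are standard. This defines the system $R$.

For $k\ge1$, the node of height $k+1$ above a center has three children off the ray. Raise the lower size on each of these three edges from 1 to 9 with probability $(1+2\cdot4^{-k})/3$. Doing this independently for all such edges gives a random system $\widetilde R$.

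### 5.3 Roots and RPF distributions

For each system, define a measure $\nu$ on the choice of a root.

- In a canopy system, give weight $4^{-i}$ to one base node of height $i$, for each $i\ge0$. Give weight 1 to every other node of the branch at the chosen base port.
- In a core system, fix a core canopy. Give weight $1/2$ to each of its four core ports, and weight 1 to every other node of this canopy and of its hanging branches. For $\widetilde R$, also average over the random sizes.

For a system $\mathcal X$, put
$$|\mathcal X|=\int m\,d\nu,\qquad \lambda(\mathcal X)=\int m(x)\,\delta_{(p_s(x))_{s\ge1}}\,d\nu(x).$$
We root the lift over a node drawn from $m\,d\nu/|\mathcal X|$. Its return probability sequence then has law $\lambda(\mathcal X)/|\mathcal X|$.

**Proposition 3.** *All these systems have finite mass, and*
$$|R|=4,\qquad |M_k|=\tfrac{15}2\,9^{-k},\qquad |M_1^+|=\tfrac{29}6,\qquad |M_k^+|\le9|M_k|.$$
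*Their rooted lifts are ergodic and unimodular, with finite expected degree. Lifts of canopy systems are hyperfinite, and lifts of core systems are not. After the weights of each lift are multiplied by a suitable constant, we have:*

| System | Valency at most | Weights |
|---|---|---|
| $M_k,\ M_k^+$ | 63 | in $\{1,3,9\}$ |
| $R$ | 39 | in $\{1,2,6\}$ |
| $E$ | 39 | in $\{1,3,9,27,\dots\}$ |
| $\widetilde R$ | 39 | in $\{2,6,9,18,54\}$ |

The central step is the following pair of identities.

**Proposition 4.** *As measures on sequences,*
$$\lambda(\widetilde R)=2\lambda(E),\tag{4}$$
$$\lambda(R)+2\lambda(M_1)+\sum_{k\ge2}4^{k-1}\lambda(M_k^+)=2\lambda(M_1^+)+\sum_{k\ge2}4^{k-1}\lambda(M_k).\tag{5}$$

Identity (4) gives Theorem 1. The two sides of (5) have total mass $31/3$, and they describe two mixtures of lifts with weights in $\{1,2,3,6,9\}$. The right mixture is hyperfinite. The left one equals the lift of $R$ with probability $12/31$, so it is not.

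**A toy computation.** A node over a center of $R$ has degree 42. It has 36 neighbors of degree 6, joined with weight 1, and 3 neighbors of degree 42, joined with weight 2. A node over a base node of height 1 in $E$ has degree 189. It has 36 neighbors of degree 12, joined with weight 3, and 3 neighbors of degree 1701, joined with weight 27. Both nodes have $p_2=\frac17+\frac1{147}$. The proof of Proposition 4 shows that they agree at every step.

## 6 Conclusion

We showed that the law of the return probabilities does not determine hyperfiniteness of weighted graphs of bounded valency. Kesten's theorem therefore has no extension to this setting in terms of that law, and RetGK with a fixed walk length misses a property that neighborhood statistics determine.

Two cases remain open. We do not know whether Theorem 1 holds with both ergodicity and bounded weights. We also do not know whether Theorems 1 and 2 hold for unweighted simple graphs, where Theorem 3 settles only the mean of RPF. Our construction matches nodes of different degrees, so it does not apply when the degree is supplied as a node attribute.

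---

# Supplementary material

## A Proofs

### A.1 Proving Proposition 1

We use the following implication from [7, Theorem 8.5]. A unimodular graph of bounded valency is hyperfinite if there are probability measures $\pi^s_x$ on its nodes, depending measurably and equivariantly on $(G,x)$, such that $\sum_{y\sim o}\|\pi^s_o-\pi^s_y\|_1\to0$ almost surely.

*Proof.* Let $B(x,y)=w_{xy}/\sqrt{d(x)d(y)}$. This is a self-adjoint contraction with $B^s(x,x)=p_s(x)$.

Suppose $r_s^{1/s}\to1$. The moment sequence $r_s$ is log-convex, so $r_{s+1}/r_s\to1$. Put $\xi_x=B^s(I+B)\delta_x/\sqrt{d(x)}$, so that $\|\xi_o\|^2\ge p_{2s}(o)/d(o)$. By mass transport,
$$\mathbb E\sum_y w_{oy}\|\xi_o-\xi_y\|^2=2\,\mathbb E\big[(I-B)(I+B)^2B^{2s}\big](o,o)\le4(r_s-r_{s+1})=o(r_s).$$
Tightness now gives $\sum_{y\sim o}\|\xi_o-\xi_y\|/\|\xi_o\|\to0$ in probability. The measures $\pi_x^s(z)=\xi_x(z)^2/\|\xi_x\|^2$ satisfy $\|\pi^s_o-\pi^s_y\|_1\le4\|\xi_o-\xi_y\|/\|\xi_o\|$. The criterion applies along a subsequence.

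Conversely, suppose $G$ is hyperfinite. Since $d(o)$ is integrable, we can choose $Z$ with $\mathbb E[d(o);o\in Z]\le\eta$, for any small $\eta>0$. By mass transport, with positive probability some finite component of $G-Z$ has boundary weight at most $\eta/(\mathbb E\,d(o)-\eta)$ times its total degree. Hence the essential supremum of $\|B\|$ is 1. Since $p_{2s}(o)^{1/2s}\to\|B\|$ in a connected graph, $r_s^{1/s}\to1$. ∎

### A.2 Proving Proposition 2

*Proof.* A node over $x$ has $t_\kappa(y)$ neighbors over $y$, where $\kappa$ is the color of $xy$. By (1), its degree is $c(x)/m(x)$. The walk therefore chooses $y$ with probability $Q(x,y)$ and resamples register $\kappa$ uniformly.

Condition on a closed projected walk $\gamma$. After its last use of a color $\kappa$, the walk stays in the $\kappa$-region of $x$. The final values of the used registers are thus independent and uniform on sets of sizes $t_\kappa(x)$. The other registers never change. This gives (2). ∎

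### A.3 Proving Proposition 3

*Proof.* **Step 1: masses.** Consider a canopy of a standard branch, and normalize the mass of its entry to 1. Take a node of height $i$, other than the entry, whose lowest ancestor on the spine (possibly itself) has height $k$. It has mass $3^i9^{-k}$. Since $\sum_{i\le k}4^{k-i}3^i=4^{k+1}-3^{k+1}$, the nodes other than the entry have total mass
$$\sum_{k\ge1}9^{-k}(3\cdot4^k-2\cdot3^k)=\tfrac75 .$$
The ports among them have mass $\sum_{k\ge1}3\cdot4^{k-1}9^{-k}=\frac35$. A standard branch at $z$, without $z$, therefore has mass
$$\frac{7/5}{1-3/5}\,m(z)=\tfrac72\,m(z).$$

A base node of height $i$ has mass $3^i9^{-k}$ in $M_k$. In $M_k^+$ this is multiplied by 9 when $i<k$. In $E$ it is $3^{-i}$. Hence
$$|M_k|=9^{-k}\big(4+\tfrac72\big),\qquad |M_1^+|=\tfrac92+\tfrac13,\qquad |M_k^+|\le9|M_k|,\qquad |E|=\tfrac{12}{11}+\tfrac72 .$$

A standard branch at a port of mass 1 has mass $\frac92$ including that port. To obtain the count for $R$, remove the three siblings of the port with their branches, and count the core ports with total weight 2. Thus $|R|=\frac92-3\cdot\frac19\cdot\frac92+1=4$. Each node lies below at most one raised edge of $\widetilde R$, so $|\widetilde R|\le36$.

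**Step 2: valencies and weights.** A lifted node has at most 9 neighbors over each child. It has at most 27 over each parent, and exactly 3 in $E$, $R$ and $\widetilde R$. This gives the valency bounds.

For an edge $e$ outside the base or core, with nearer endpoint $x$ and farther endpoint $y$, the weight is $c(e)/(m(y)t_\kappa(x))$. Here $t_\kappa(x)=9$ if $y$ is the parent of $x$, and $t_\kappa(x)=3$ otherwise. At each outward step, both the conductance and the mass are divided by 3. The only exception is a raised edge, where the mass is multiplied by 3.

In a canopy system, the weights in the branch at a base port $z$ are therefore $1/(3m(z))$ and $1/m(z)$. By (1), the base weights are:

- $9^k$ or $9^{k-1}$ in $M_k$, where $m(z)=9^{-k}$;
- $9^{k-1}$ in $M_k^+$, where $m(z)=9^{1-k}$;
- $9^{j-1}$ at level $j$ in $E$, where $m(z)=1$.

In $R$, core edges have weight 1. Elsewhere $c(e)/m(y)=18$, which gives weights 2 and 6. In $\widetilde R$, the weights $2/9$ and $2/3$ also occur. Rescaling gives the table.

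Only $E$ has unbounded weights. Its expected degree is proportional to $\int c(x)\,d\nu$, which is finite because $\sum_i4^{-i}3^i<\infty$ and the branch weights are bounded.

**Step 3: unimodularity and ergodicity.** Permuting the values of each register independently on each of its regions gives an automorphism of the lift. Since $X$ is a tree, the endpoints of an edge of color $\kappa$ lie in different $\kappa$-regions. These automorphisms are therefore transitive on the nodes over a given node and on the edges over a given edge.

A transport on adjacent pairs thus induces a function $f(x,y)$ on adjacent pairs of the system. We must prove
$$\int\sum_{y\sim x}m(x)t_\kappa(y)f(x,y)\,d\nu=\int\sum_{y\sim x}m(x)t_\kappa(y)f(y,x)\,d\nu ,$$
where $\kappa$ is the color of $xy$. The factor $m(x)t_\kappa(y)$ is symmetric, so it suffices that $\nu$ counts each kind of edge equally from its two ends.

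- Base edges of level $j$ are counted with weight $4^{-(j-1)}$ from below and $4\cdot4^{-j}$ from above.
- Core edges are counted with weight 4 from centers and $4\cdot\frac12\cdot2$ from ports. The law of the system is invariant under the automorphisms preserving the core, and these are transitive on core edges.
- The remaining edges are counted once from each end.

This proves unimodularity, also when the nodes are marked by their position in the system.

For a deterministic system, the unrooted lift has a single isomorphism type, so it is ergodic. For $\widetilde R$, an event that does not depend on the root is a function of the independent choices and is invariant under a translation of the core. Such an event has probability 0 or 1. Choosing the root in proportion to mass preserves null sets.

**Step 4: canopy systems.** Let $Z_\ell$ consist of the base nodes of height at least $\ell$ and the nodes at distance at least $\ell$ from the base. Its mass tends to zero as $\ell\to\infty$. Each component of $X-Z_\ell$ has at most $K_\ell$ nodes, for some constant $K_\ell$. Within a lifted component, only the registers whose colors occur in its projection can change. Deleting the nodes over $Z_\ell$ thus leaves components with at most $K_\ell\,27^{K_\ell}$ nodes.

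**Step 5: core systems.** Let $U$ be the subgraph of the lift lying over the core. It is determined by the weighted graph, since its edges are exactly those of weight 1 before rescaling. Its components are isomorphic lifts of the core.

By Proposition 2, the return probabilities of simple random walk on $U$ are at most those on the subdivided 4-regular tree, and these decay exponentially. A graph with spectral radius below 1 has a positive isoperimetric constant [20, Theorem 6.7]. So there is an $h>0$ such that at least $h|K|$ edges of $U$ leave each finite set $K\subset U$.

Suppose deleting $Z$ leaves only finite components. For every edge of $U$ from $z\in Z$ to a component $K$ of $U-Z$, let $z$ send one unit of mass, spread uniformly over $K$. Mass transport gives
$$h\Pr(o\in U\setminus Z)\le39\Pr(o\in Z).$$
Since $\Pr(o\in U)>0$, the probability of $o\in Z$ is bounded away from zero. ∎

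### A.4 Proving Proposition 4

*Proof.* **Step 1: closed walks have the same probability in all systems.** At every node outside the core, one edge has three times the conductance of each other edge. This preferred edge leads to the parent in the base for base nodes, and toward the base or core for other nodes. The transition probabilities are therefore $\frac37,\frac17,\frac17,\frac17,\frac17$ at positive height and $\frac34,\frac14$ at ports.

Every non-core edge is preferred by exactly one endpoint. A center moves to its parent with probability $\frac17$ and to each child with probability $\frac3{14}$. A core port moves to each parent with probability $\frac12$. In all cases,
$$Q(x,y)Q(y,x)=\begin{cases}3/28&\text{on edges of level }1,\\ 3/49&\text{on edges of higher level.}\end{cases}$$
A closed walk in a tree crosses each edge equally often in both directions. Hence $Q(\gamma)$ is the same in all our systems and is invariant under automorphisms of $X$. By (2), the RPF over $x$ depends only on the rooted tree $(X,x)$ together with the sizes $t_\kappa(x)$.

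**Step 2: labels.** Say that $x$ has *deficit $k$* at a canopy $C$ if the register $(C,j)$ is small at $x$ exactly when $j\le k$. If $x\notin C$, its deficit at $C$ is that of the port of $C$ nearest to $x$. The definitions give the following values.

- In a canopy of a standard branch, the entry has deficit 0. Any other node has deficit equal to the height of its lowest ancestor on the spine.
- In a core canopy of $R$, the four core ports have deficit 0. Any other node follows the preceding rule, with the ray from the center as spine.
- A base node of height $i$ has deficit $i$ in $E$ and $k$ in $M_k$. In $M_k^+$ it has deficit $k-1$ if $i<k$, and $k$ otherwise.
- Raising an edge above a subtree of height $k$ in $\widetilde R$ changes the deficit on that subtree from $k+1$ to $k$.

Call the base and the core canopies *primary*. In $E$ and $M_1^+$, also call primary the canopies attached directly to the base. A node of a primary canopy reaches every canopy not containing it through a port of deficit 0. A port in a primary canopy has deficit 0 at one or both of its own canopies. So such a node has a nonzero deficit at no more than one canopy, and that canopy contains it.

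Give this node the *label* $[i,k]$, where $i$ is its height and $k$ is that deficit, or 0 if there is none. Every port labeled $[0,k]$ with $k\ge1$ carries a standard branch on its other side. These branches partition the unlabeled nodes.

Let $x$ and $x'$ have the same label, possibly in different systems. Choose an automorphism of $X$ taking $x$ to $x'$ and the deficient canopy, if any, to the deficient canopy. It matches all sizes at $x$ with those at $x'$. By Step 1 and (3), the two nodes have the same RPFs and the same mass.

If the label is $[0,k]$ with $k\ge1$, the automorphism also matches the attached branches. At a node of the branch, the registers of canopies outside the branch have the same sizes as at its port, and the others are standard. Corresponding nodes in the two branches thus also have equal RPFs and masses.

Let $N(\mathcal X)$ be the formal sum of the labels in $\mathcal X$, weighted by $\nu$. We have shown that $\lambda(\mathcal X)$ is obtained from $N(\mathcal X)$ by replacing each label with a finite positive measure that does not depend on $\mathcal X$. It suffices to prove (4) and (5) for $N$.

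**Step 3: counting.** A complete subtree of height $k$ whose nodes all have deficit $k$, or all have deficit $k+1$, contributes respectively
$$b_k=\sum_{i=0}^k4^{k-i}[i,k],\qquad b'_k=\sum_{i=0}^k4^{k-i}[i,k+1].$$
Put $\Delta_k=b_k-b_k'$. In each sum below, a given label occurs only finitely often, so terms may be rearranged freely. A primary canopy with standard sizes, including its entry, contributes
$$T=b_0+\sum_{k\ge1}(b_k-b'_{k-1})=\sum_{k\ge0}\Delta_k .$$
The list in Step 2 gives
$$\begin{aligned}
N(R)&=T+[0,0]-3[0,1],\\
N(\widetilde R)&=N(R)+\sum_{k\ge1}(1+2\cdot4^{-k})\Delta_k,\\
N(E)&=T+\sum_{k\ge1}4^{-k}[k,k],\\
N(M_1^+)-N(M_1)&=T-[0,1],\\
N(M_k^+)-N(M_k)&=4^{1-k}\Delta_{k-1}\qquad(k\ge2).
\end{aligned}$$
Since $\Delta_0=[0,0]-[0,1]$, the first line yields
$$N(R)+\sum_{k\ge1}\Delta_k=2\big(T-[0,1]\big).\tag{6}$$
Together with the last two lines, this is (5).

Finally, $b_k-4b'_{k-1}=[k,k]$ for $k\ge1$ and $b_0'=[0,1]$. Therefore
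$$\sum_{k\ge1}4^{-k}\Delta_k=[0,1]+\sum_{k\ge1}4^{-k}[k,k].$$
Adding twice this identity to (6) gives $N(\widetilde R)=2N(E)$, which is (4). ∎

### A.5 Proving Theorem 1

*Proof.* Let $G$ and $H$ be the rooted lifts of $E$ and $\widetilde R$, with weights rescaled as in Proposition 3. Rescaling does not change the walks. Normalizing (4) gives the equality of laws, and Proposition 3 gives the remaining claims. ∎

### A.6 Proving Theorem 2

We first give a lower bound on the number of nodes needed to break up a finite lift.

**Lemma 1.** *Let a finite register system contain a subgraph $\Gamma$ with $v$ nodes, $e$ edges, valency at most $D$, where $D\ge2$, and girth greater than $S$. Suppose each node of $\Gamma$ has at least $f$ nodes over it. If deleting a set $Z$ from the lift leaves only components of at most $S$ nodes, then $|Z|\ge f(e-v)/(D-1)$.*

*Proof.* Choose an independent uniform value for each register on each of its regions. This selects a uniformly distributed node over each node of $\Gamma$, and the selected nodes carry a copy of $\Gamma$. Suppose $z$ of them lie in $Z$. The rest of the copy is a forest, so $e-Dz\le v-z$. Thus $z\ge(e-v)/(D-1)$ always, while $\mathbb Ez\le|Z|/f$. ∎

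*Proof of Theorem 2.* **Step 1: truncation.** Fix $n$. In a canopy system, keep one base node of height $n$, its descendants in the base, and the nodes of their branches within distance $n$ of the base.

For $R$, take a finite connected 4-regular graph $Y_n$ of girth greater than $n$ [21]. Repeat the construction with the subdivision of $Y_n$ as the core, and keep the nodes within distance $n$ of it. The sizes remain well defined, because every non-core edge is a bridge and the four core edges at a center have the same lower size.

The resulting lifts are finite and connected, and each has at least $n$ nodes. We scale their weights as in Proposition 3. For fixed $S$, formula (2) with $s\le S$ involves only a ball of radius $S+1$. Since the total mass is finite and the girth tends to infinity, the fraction of mass whose ball differs from the corresponding ball in the infinite system tends to zero. So the $\mathrm{RPF}^S$ distribution of each truncated lift converges to that of its infinite version.

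**Step 2: approximate equality.** Let $G'_n$ be a disjoint union of copies of the truncated lifts on the right of (5), using the terms with $k\le n$. Choose the numbers of nodes of each kind proportional to the masses of the corresponding terms, which are rational. Define $H'_n$ in the same way from the left side. By taking multiples, make both graphs have $N_n$ nodes.

By (5) and the summability of the masses, the two $\mathrm{RPF}^S$ distributions have the same limit. The copies coming from $R$ occupy a fraction of $H_n'$ tending to $12/31$.

The family $\{G'_n\}$ is hyperfinite. Given $\varepsilon$, delete all components coming from $M_k$ with $k>k_0$, and delete the nodes over $Z_\ell$ in the others, as in Step 4 of Section A.3. For suitable $k_0$ and $\ell$ and all large $n$, this removes at most an $\varepsilon$ fraction of the nodes and leaves components of bounded size. The finitely many other $n$ only affect the bound.

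**Step 3: exact equality.** Fix $S$. Graphs with valency at most 64 and weights in $\{1,2,3,6,9\}$ have only finitely many possible $S$-step RPF vectors. Let $\mathcal K$ be the class of finite connected graphs of this kind with two disjoint pendant paths, each consisting of $2S$ edges of weight 1.

For a disjoint union $K$ of members of $\mathcal K$, let $\Phi(K)$ list the multiplicity of each RPF vector and the number of components. Choose $K_1,\dots,K_r\in\mathcal K$ whose vectors form a basis of the span of $\Phi(\mathcal K)$. This choice depends only on $S$.

Attach two such paths, at different nodes, to every component of $G_n'$ and $H_n'$. Call the results $G_n''$ and $H_n''$. Each graph has at most $N_n/n$ components, and each attachment affects a number of RPFs bounded in terms of $S$. Hence
$$\Phi(G_n'')-\Phi(H_n'')=\sum_{i=1}^r a_i\Phi(K_i)$$
with rational coefficients $a_i=o(N_n)$.

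Let $q$ be a common denominator of the $a_i$, and take $q$ copies of each of $G_n''$ and $H_n''$. If $a_i>0$, add $qa_i$ copies of $K_i$ on the $H$ side. If $a_i<0$, add $q|a_i|$ copies on the $G$ side. The two sides now have the same RPF multiset and the same number of components.

On each side, connect the components in a chain, using edges of weight 1 between tips of pendant paths. Each such edge changes the RPF multiset in the same way, because all affected closed walks stay inside the two paths. Both sides receive the same number of edges, so the multisets remain equal.

**Step 4: the choice of $n$.** Choose $n\ge S$ so large that the nodes added in Step 3 form at most a $1/S$ fraction on each side, and the copies coming from $R$ form at least a $0.37$ fraction on the $H$ side. Call the resulting graphs $G_S$ and $H_S$. Claim 1 holds by Step 3.

Deleting the added nodes from $G_S$ leaves copies of $G_n'$. Together with Step 2, this proves claim 2.

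For claim 3, apply Lemma 1 to the core of each copy coming from $R$. If $Y_n$ has $y$ nodes, then $v=3y$, $e=4y$ and $D=4$. Let $f$ be the number of nodes over a center. Centers have mass $1/3$, core ports have mass 1, and the truncated system has mass at most $4y$. So the copy has at most $12fy$ nodes, and at least $fy/3$ of them must be deleted. This is a fraction of at least $1/36$, and $0.37/36>0.01$. ∎

### A.7 Proving Theorem 3

*Proof.* Let $Y=(V,\mathcal E)$ be a finite connected 3-regular graph of girth greater than $n$ [21]. Give each edge its own color and conductance 1, and let all sizes be 3 and all masses 1. The lift $L$ has equal weights, so we regard it as a simple 9-regular graph with $|V|\,3^{|\mathcal E|}$ nodes.

For $F\subseteq\mathcal E$, let $A_F$ be the adjacency matrix of $(V,F)$. For any $F_0\subseteq\mathcal E$, we have $\sum_{F\supseteq F_0}2^{|\mathcal E\setminus F|}=3^{|\mathcal E|-|F_0|}$. Proposition 2 therefore gives
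$$\operatorname{tr}P_L^s=\sum_{F\subseteq\mathcal E}2^{|\mathcal E\setminus F|}\operatorname{tr}(A_F/3)^s\qquad(s\ge0).\tag{7}$$

For $a\in\{1,2\}$, form $K_F^{(a)}$ from $a$ copies of $(V,F)$. For each edge $e\notin F$ and each endpoint $v$ of $e$, add a node adjacent to the $a$ copies of $v$. The transition matrix of $K_F^{(2)}$ commutes with the exchange of the two copies. On symmetric functions it acts as the transition matrix of $K_F^{(1)}$, and on antisymmetric functions it acts as $A_F/3$.

Let $G_n$ consist of $2^{|\mathcal E\setminus F|}$ copies of $K_F^{(2)}$ for every $F$. Let $H_n$ consist of $L$ and $2^{|\mathcal E\setminus F|}$ copies of $K_F^{(1)}$ for every $F$. By (7), their transition matrices have the same spectrum.

The multiplicities $2^{|\mathcal E\setminus F|}$ are proportional to the law of bond percolation with parameter $1/3$. Under this law, the expected number of added nodes is $2|V|$, so both graphs have $4|L|$ nodes. The expected size of the cluster of a given node is at most $1+\sum_{j\ge1}3\cdot2^{j-1}3^{-j}=4$.

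A cluster with $k$ nodes accounts for at most $5k$ nodes of $K_F^{(2)}$. By Markov's inequality, clusters with more than $k$ nodes account for at most a $5/k$ fraction of $G_n$. Thus $\{G_n\}$ is hyperfinite. A cluster with at most $n$ nodes is a tree, and its component in $G_n$ consists of two copies of a tree glued along their leaves. This component is planar.

Finally, Lemma 1 with $\Gamma=Y$ shows that splitting $L$ into components of at most $n$ nodes requires deleting at least $|L|/4$ nodes. This is $1/16$ of the nodes of $H_n$. ∎
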